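# Besov regularity and cancellation in Poisson wavelet expansions with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent coefficients, an expansion in wavelets with Poisson scales and locations is known, under moment conditions, to have the same critical Besov smoothness as its orthogonal counterpart. In an orthogonal basis, the link between a function and its coefficients holds for every coefficient sequence. We study how far this extends to a Poisson dictionary of intensity $Ca^{-\beta}\,da\,db$, for a Hölder continuous wavelet supported on $[0,1]$ that satisfies a mild endpoint condition. Below the regularity of the wavelet, the function and sequence norms are almost surely equivalent if and only if $\beta>1/2$. For smaller $\beta$ we prove a lower bound on the loss of smoothness, which is exact for spline wavelets with simple knots when $\beta>0$. The coefficients on a given dictionary remain unique if $\beta>0$, or if $\beta=0$ and $C<1$. For $\beta=0$ and large $C$ they do not. In that case, for power-law coefficient scales within the regularity of the wavelet, independent coefficients of finite variance can be shifted by a relative amount of order $C^{-1/2}$ in root mean square so that the expansion sums to zero.

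## 1 Introduction

Consider the estimation of a function $f$ from the observations
$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
A wavelet prior for $f$ is specified through coefficients, so interpreting it requires a relation between their size and the regularity of $f$. Abramovich, Sapatinas and Silverman (1998) gave this relation for sparse Gaussian coefficients in an orthonormal basis. The same authors (2000) replaced the dyadic grid by a Poisson process of scales $a$ and locations $b$, with intensity $Ca^{-\beta}$ and independent coefficients of variance proportional to $a^{-\alpha}$.

Bochkina (2013) extended both results to non-Gaussian coefficients. For $p<\infty$, under her assumptions, the critical smoothness in the scale $B^s_{p,q}$ is
$$s=(\alpha-1)/2+\beta/p \tag{2}$$
in both models, whatever the value of $C$. Related work treats Lévy random field priors (Wolpert, Clyde and Tu, 2011), sums of random pulses (Saës and Seuret, 2020), and orthogonal series under weak moment conditions (Horst, Jahn and Voigtlaender, 2024).

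All these results concern almost every draw from a specified law of the coefficients. In a basis much more is true, since the Besov norm of $f$ is equivalent to a sequence norm for *all* coefficients. This equivalence covers dependent priors, estimators, and differences between an estimator and the truth. The aim of this paper is to find how far the criterion for the Poisson model can be improved in the same way. The difficulty is that atoms of an overcomplete dictionary can cancel.

We show that the improvement holds exactly when $\beta>1/2$. For $0<\beta<1/2$ the coefficients are still determined by the function and the dictionary, but smoothness is lost. For sufficiently smooth spline wavelets the loss is exactly $1/2-\beta$. At $\beta=0$ there is a phase transition in the constant $C$, which (2) does not detect. The coefficients are unique for $C<1$, whereas for large $C$ a slight dependence between levels can make the whole expansion vanish.

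The closest earlier results belong to complex analysis. For the analytic Cauchy wavelets, uniqueness and stability are questions about zero sets and interpolating sequences (Seip, 1993). Random zero sets were studied by Bomash (1992), among others. Random interpolating sequences were studied by Cochran (1990), Rudowicz (1994), Chalmoukis et al. (2019) and, for Poisson processes, Hartmann and Massaneda (2022). In particular, our exponent $1/2$ is Cochran's threshold for separation of random points. That theory relies on factorisation of analytic functions, which is unavailable for compactly supported wavelets. The sampling theory of Feichtinger and Gröchenig (1989) does apply to such wavelets, but it requires an index set without large holes, and a Poisson process has arbitrarily large ones.

We prove uniqueness by counting dimensions on the set left uncovered by the fine atoms, which connects the problem to random covering of the circle (Dvoretzky, 1956; Shepp, 1972). We obtain cancellation by passing sampling errors on to finer levels, an idea akin to noise shaping in quantisation (Daubechies and DeVore, 2003).

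Section 2 describes the model. Section 3 treats uniqueness and cancellation, and Section 4 treats norm equivalence and the loss of smoothness. Section 5 gives a consequence for model (1), and Section 6 lists what remains open. The theorems are proved in the appendices.

## 2 Wavelet dictionary and Besov spaces

### 2.1 Continuous wavelet dictionary

We work on the circle $\mathbb T=\mathbb R/\mathbb Z$ and fix $a_0=2^{j_0}\ge2$. For $\lambda=(a,b)\in[a_0,\infty)\times\mathbb T$, the *atom* $\psi_\lambda$ is the periodisation of $a^{1/2}\psi(a(x-b))$.

**Assumption W.** *The real function $\psi$ is bounded, vanishes outside $[0,1]$ and has integral zero. For some $c_0>0$, its primitive $\Psi(x)=\int_0^x\psi$ satisfies*
$$|\{x\in(0,t):\Psi(x)\ne0\}|\ge c_0t,\qquad 0<t\le1. \tag{3}$$

Condition (3) holds for splines whose support starts at $0$. It also holds for wavelets generated by finite filters, such as those of Daubechies, once the support is rescaled to $[0,1]$. Indeed, the refinement equation gives $\Psi(x)=c\Psi(2x)$ near $0$, with $c\neq0$.

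### 2.2 Probability model

**Assumption B.** *The index set $S$ is a Poisson process on $[a_0,\infty)\times\mathbb T$ with intensity $\mu(d\lambda)=Ca^{-\beta}\,da\,db$, where $C>0$ and $0\le\beta\le1$.*

Assumptions W and B are in force throughout. The points with $2^j\le a<2^{j+1}$ form the *level* $S_j$, and $\#S_j=O(2^j)$ almost surely. We omit the finite combination of scaling functions that is usually added to the model, and write
$$T\omega=\sum_{\lambda\in S}\omega_\lambda\psi_\lambda .$$
The prior of Bochkina (2013) has, up to a constant factor,
$$\omega_\lambda=a^{-\alpha/2}\xi_\lambda, \tag{4}$$
where the marks $\xi_\lambda$ are independent with a common distribution $H$.

We use the Mecke formula and the exponential formula (Last and Penrose, 2017). For measurable $h\ge0$ they read
$$\mathbb E\sum_{\lambda\in S}h(\lambda,S\setminus\{\lambda\})=\int\mathbb E\,h(\lambda,S)\,d\mu,\qquad \mathbb E\prod_{\lambda\in S}(1+h(\lambda))=\exp\int h\,d\mu .$$

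### 2.3 Besov spaces

Throughout, $1\le p,q\le\infty$. With $s'=s+1/2-1/p$, the sequence norm is
$$\|\omega\|_{b^s_{p,q}}=\big\|\big(2^{js'}\|\omega|_{S_j}\|_{\ell^p}\big)_{j\ge j_0}\big\|_{\ell^q}.$$
The space $b^0_{1,1}$ consists of the sequences for which $T\omega$ converges absolutely in $L^1$. We call these sequences *admissible*. By Hölder's inequality, almost surely every sequence in $b^s_{p,q}$ with $s>0$ is admissible.

Let $n>s>0$ with $n$ an integer, and let $\Omega_n(f,h)_p$ be the modulus of smoothness of order $n$. Then
$$\|f\|_{B^s_{p,q}}\asymp\|f\|_p+\big\|\big(2^{js}\Omega_n(f,2^{-j})_p\big)_{j\ge0}\big\|_{\ell^q}.$$
This norm is equivalent to the sequence norm of the coefficients of $f$ in a sufficiently regular orthonormal wavelet basis (Meyer, 1992). We write $\mathbb C^r=B^r_{\infty,\infty}$ for real $r>0$.

Let $\operatorname{osc}_n(f,I)$ be the distance in $L^p(I)$ from $f$ to the polynomials of degree less than $n$. Suppose that arcs $I_i$ have a common length $h\le1/2$ and cover no point more than $M$ times. Whitney's theorem for the averaged modulus (DeVore and Lorentz, 1993, Chapter 6) gives
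$$\big\|(\operatorname{osc}_n(f,I_i))_i\big\|_{\ell^p}\le KM^{1/p}\,\Omega_n(f,h)_p. \tag{5}$$
Here and below $K$ is a constant whose value may change.

## 3 Uniqueness of the coefficients

### 3.1 Low intensity

**Theorem 1.**

(a) *Let $\beta>0$, or let $\beta=0$ and $C<1$. Almost surely there are functions $g_\lambda$, $\lambda\in S$, of bounded variation such that $\langle g_\lambda,\psi_{\lambda'}\rangle=\mathbf 1\{\lambda=\lambda'\}$ for all $\lambda,\lambda'\in S$. Hence $\omega_\lambda=\langle T\omega,g_\lambda\rangle$ for every admissible $\omega$.*

(b) *Let $\beta=0$ and $C>1$, and suppose that $\Psi>0$ on $(0,1)$. Almost surely, every function of bounded variation that is orthogonal to all but finitely many $\psi_\lambda$, $\lambda\in S$, is constant almost everywhere.*

Part (b) applies to the Haar wavelet, so the constant $1$ in part (a) is best possible.

### 3.2 High intensity

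**Theorem 2.** *Let $\beta=0$ and $\psi\in\mathbb C^r(\mathbb R)$.*

(a) *Let $0<s<t<r$. For all sufficiently large $C$, the following holds almost surely. For every $g\in\mathbb C^t(\mathbb T)$ of mean zero and every $J$, there is $\omega\in b^s_{\infty,\infty}$ that vanishes below level $J$ and satisfies $T\omega=g$.*

(b) *Let $1<\alpha<2r+1$ and $m\ge2$, and let the marks in (4) satisfy $\mathbb E|\xi|^m<\infty$. For all sufficiently large $C$, there are random variables $\zeta_\lambda$ such that*
$$\sum_{\lambda\in S}a^{-\alpha/2}(\xi_\lambda+\zeta_\lambda)\psi_\lambda=0\quad\text{almost surely}, \tag{6}$$
*with absolute convergence in $L^1$, and*
$$\mathbb E\sum_{\lambda\in S_j}|\zeta_\lambda|^m\le\big(KC^{-1/2}\big)^m\,\mathbb E\,\#S_j\quad\text{for all }j. \tag{7}$$
*The constant $K$ does not depend on $C$ or $j$. Each $\zeta_\lambda$ depends only on $\lambda$ and on the marked points at strictly coarser levels.*

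Thus, given their indices and the coarser levels, the coefficients at each level of (6) are independent and follow the original prior up to small shifts of location. For the original prior, (2) gives the critical smoothness $(\alpha-1)/2$. The shifted expansion is identically zero. The necessity part of the criterion therefore does not survive even this weak dependence.

**Remark 1.** The order $C^{-1/2}$ is optimal unless $\xi=0$ almost surely. Let $f$ be the expansion with coefficients (4). If (6) holds and $\mathbb E\sum_{S_j}|\zeta_\lambda|\le\epsilon\,\mathbb E\#S_j$ for all $j$, the triangle inequality gives $\mathbb E\|f\|_1\le K\epsilon C$. For a fixed atom $g$, the variable $\langle f,g\rangle$ has the law at time $C$ of a centred Lévy process with finite positive variance. The central limit theorem gives $\mathbb E\|f\|_1\ge c\sqrt C$ for large $C$, so $\epsilon\ge c'C^{-1/2}$.

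Taking $g=\psi_\lambda$ in part (a) shows that every atom of the dictionary is a sum of finer ones. Since a process of lower intensity is a thinning of one of higher intensity, we obtain the following.

**Corollary 1.** *Let $\beta=0$, $\psi\in\mathbb C^r(\mathbb R)$ and $0<s<r$. There is $C_*=C_*(\psi,a_0,s,p,q)\in[1,\infty)$ such that $T$ is almost surely injective on $b^s_{p,q}$ for $C<C_*$, and fails to be injective with positive probability for $C>C_*$. For large $C$ it fails almost surely.*

## 4 Regularity properties for arbitrary coefficients

### 4.1 Norm equivalence

**Theorem 3.** *Let $\psi\in\mathbb C^r(\mathbb R)$ and $0<s<r$.*

(a) *If $\beta>1/2$, then almost surely there is $K<\infty$ such that, for all admissible $\omega$,*
$$K^{-1}\|\omega\|_{b^s_{p,q}}\le\|T\omega\|_{B^s_{p,q}}\le K\|\omega\|_{b^s_{p,q}}.$$
*In particular, $T\omega\in B^s_{p,q}$ if and only if $\omega\in b^s_{p,q}$.*

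(b) *If $\beta\le1/2$, then almost surely there is an admissible $\omega\notin b^s_{p,q}$ with $T\omega\in B^s_{p,q}$.*

### 4.2 Loss of smoothness

Define the *loss* $\gamma_*$ as the infimum of the numbers $\gamma\ge0$ for which there is $K<\infty$, possibly depending on $S$, such that
$$\|\omega\|_{b^{s-\gamma}_{p,q}}\le K\|T\omega\|_{B^s_{p,q}}\quad\text{for all admissible }\omega. \tag{8}$$
We call $\psi$ a *spline of degree $d\ge0$ with simple knots* if $\psi^{(d+1)}$ is a finite sum of nonzero point masses, located at knots $0=t_0<\dots<t_L=1$.

**Theorem 4.**

(a) *Let $0\le\beta\le1/2$, $s>0$, and $\psi\in B^{s+\kappa}_{p,q}(\mathbb R)$ with $0<\kappa\le1$. Almost surely, (8) fails for every $\gamma\le\kappa(1/2-\beta)$.*

(b) *Let $0<\beta\le1/2$, let $\psi$ be a spline of degree $d$ with simple knots, and let $0<s<d+1/p$. Almost surely,*
$$\gamma_*=\Big(\frac12-\beta\Big)\min\Big\{1,\ d+\frac1p-s\Big\}.$$

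The lower bound comes from pairs of nearby atoms. For small $\beta$ the dictionary also contains infinitely many clusters of about $1/\beta$ atoms, which can cancel to higher order. Part (b) shows that for splines these clusters do not increase the loss.

| Intensity | Coefficients unique | Norms equivalent | Loss |
|---|---|---|---|
| $1/2<\beta\le1$ | yes | yes | $0$ |
| $0<\beta\le1/2$ | yes | no | at least $(1/2-\beta)\min\{1,r-s\}$ |
| $\beta=0$, $C<1$ | yes | no | at least $\min\{1,r-s\}/2$ |
| $\beta=0$, $C$ large | no | no | $\infty$ |

*Table 1. Almost sure properties for $\psi\in\mathbb C^r$ and $0<s<r$.*

### 4.3 Examples

1. **Haar wavelet.** A biorthogonal system of bounded variation exists at $\beta=0$ for $C<1$, and does not exist for $C>1$. For $0<\beta\le1/2$ and $0<s<1/p$, the loss is $(1/2-\beta)(1/p-s)$.

2. **Spline wavelets with simple knots and degree $d\ge s+1$.** For $0<\beta\le1/2$ the loss is $1/2-\beta$, for all $p$, $q$ and $C$. It stays below $1/2$ as $\beta\downarrow0$, but is infinite at $\beta=0$ when $C$ is large.

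3. **Continuous Daubechies wavelets.** All of Table 1 applies. If the support is left at its original length $\ell$, the condition $C<1$ becomes $C\ell<1$.

## 5 Application to non-parametric regression

The two regimes at $\beta=0$ differ in what can be learned about one coefficient, even when $S$ is known.

**Corollary 2.** *Let $\beta=0$, $\psi\in\mathbb C^r(\mathbb R)$ and $1<\alpha<2r$. Let $f=T\omega$, where $\omega$ follows (4) with standard normal marks, and let the errors in (1) be independent of $(S,\omega)$. For almost every $S$ and every $\lambda\in S$, the following hold conditionally on $S$.*

1. *If $C<1$, every $L^1$-consistent estimator $\hat f_n$ of $f$ gives a consistent estimator $\langle\hat f_n,g_\lambda\rangle$ of $\omega_\lambda$.*
2. *If $C$ is sufficiently large, the quadratic Bayes risk for $\omega_\lambda$ is bounded below by a positive number that does not depend on $n$. This remains true if $f$ itself is observed.*

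*Proof.* The first claim holds because $g_\lambda$ is bounded. For the second, choose $\alpha/2<s<r$. Theorem 2(a) gives $z\in b^s_{\infty,\infty}$ with $Tz=0$ and $z_\lambda=1$. Since $2s>\alpha$, the sum $v=\sum_{\lambda'}(a')^\alpha z_{\lambda'}^2$ is finite.

The Gaussian variable $Z=\sum_{\lambda'}(a')^\alpha z_{\lambda'}\omega_{\lambda'}$ has variance $v$, and $\operatorname{Cov}(Z,\omega_\lambda)=1$. For bounded $g$ we have $\operatorname{Cov}(Z,\langle f,g\rangle)=\langle Tz,g\rangle=0$. Hence $Z$ is independent of $f$ and the data. By the Cauchy–Schwarz inequality, every estimator has risk at least $1/v$. ∎

## 6 Discussion

The agreement between the orthogonal and Poisson models in (2) reflects an equivalence of norms only when $\beta>1/2$. For denser dictionaries it depends on the law of the coefficients. At $\beta=0$ and high intensity, a small change in that law destroys it.

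Three questions are not settled here. We do not determine $C_*$: Theorem 1(b) concerns dual functions of bounded variation, and does not assert that admissible null series exist for every $C>1$. We do not know whether the loss is finite for $\beta=0$ and $C<1$. Finally, the upper bound on the loss is proved only for splines.

## Appendix A. The uncovered set

Let $\mathcal U_J$ be the complement in $\mathbb T$ of the union of the open arcs $(b,b+1/a)$ over all $(a,b)\in S$ with $a\ge2^J$.

**Lemma 1.** *Under the assumptions of Theorem 1(a), the following holds almost surely. For every integer $M\ge1$ there are $\eta\in(0,1)$ and $\eta2^{-J}$-separated sets $X_J\subset\mathcal U_J$ such that, for every half-open dyadic arc $V$ and all large $J$,*
$$\#(X_J\cap V)\ge M|V|2^J.$$

*Proof.* Adding points only shrinks $\mathcal U_J$, and only large $J$ matter. We may therefore assume that $\beta=0$ and $C<1$.

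1\. Consider a Poisson process on $[1,\infty)\times\mathbb R$ of intensity $C\,da\,db$, and let $\mathcal U\subset[0,1]$ be the set it leaves uncovered. We recall the classical second moment argument that $\mathcal U$ is infinite with positive probability (see Kahane, 1985, Chapter 11).

Let $\mathcal U^A\subset[0,1]$ be the closed set left uncovered by the points with $a\le A$. Then $\mathbb P(x\in\mathcal U^A)=A^{-C}$, and
$$\mathbb P(x,y\in\mathcal U^A)=A^{-2C}\exp\Big(C\int_1^A(1/a-|x-y|)_+\,da\Big)\le A^{-2C}|x-y|^{-C}.$$
Fix $0<\delta<1-C$. The measures $\nu_A=A^C\mathbf 1_{\mathcal U^A}\,dx$ have expected mass $1$, and their energies $\iint|x-y|^{-\delta}d\nu_Ad\nu_A$ have bounded expectation. The energy dominates the square of the mass.

By the Paley–Zygmund and Markov inequalities, there are $K$ and $p_0>0$ such that, for each $A$, the mass is at least $1/2$ and the energy at most $K$ with probability at least $p_0$. With probability at least $p_0$ this occurs for infinitely many integers $A$. A weak limit is then a nonzero measure of finite energy on $\mathcal U$. It has no point masses, so $\mathcal U$ is infinite.

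2\. Let $N_\eta$ be the largest size of an $\eta$-separated subset of $\mathcal U$. By monotone convergence we can choose $\eta\in(0,1)$ with $\mathbb EN_\eta\ge4M$.

In each cell $[2k2^{-J},(2k+1)2^{-J}]$ take a largest $\eta2^{-J}$-separated subset of $\mathcal U_J$, and let $X_J$ be their union. Different cells depend on disjoint parts of $S$, and the map $(a,b)\mapsto(2^{-J}a,2^Jb)$ preserves $da\,db$. The sizes of these subsets are therefore independent copies of the bounded variable $N_\eta$.

The mean of $\#(X_J\cap V)$ is at least $2M|V|2^J$ for large $J$, and its variance is $O(2^J)$. Chebyshev's inequality and the Borel–Cantelli lemma complete the proof. ∎

## Appendix B. Proof of Theorem 1

Let $\Psi_\lambda=\Psi_{a,b}$ be the periodisation of $\Psi(a(x-b))$. It is continuous, vanishes off the arc $(b,b+1/a)$, and has derivative $a^{1/2}\psi_\lambda$.

### B.1 Part (a)

Let $\mathcal E(S)$ be the closed span, in the uniform norm, of the constants and the functions $\Psi_\lambda$, $\lambda\in S$.

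1\. *Almost surely, for every $a\ge a_0$, the closed set $\{b:\Psi_{a,b}\in\mathcal E(S)\}$ has measure zero.*

Every $\Psi_\lambda$ with $\lambda\in S$ of level at least $J$ vanishes on $\mathcal U_J$. Finite-dimensional spaces are closed, so
$$\dim\big(\mathcal E(S)|_{\mathcal U_J}\big)\le1+\sum_{j<J}\#S_j=O(2^J). \tag{9}$$
Fix a realisation for which (9) and Lemma 1 hold. Suppose that $\Psi_{a,b}\in\mathcal E(S)$ for all $b$ in a set $B$ of positive measure. We may assume that $B$ lies in one dyadic quarter of the circle.

Given $M$, take $\eta$ and $X_J$ from Lemma 1. Choose a finite union $V$ of dyadic arcs in the same quarter, with $|V|\ge|B|/2$ and $|V\setminus B|\le c_0\eta$. Put $h=\eta2^{-J}$.

The intervals $(x-h,x)$, $x\in X_J\cap V$, are disjoint, and all but a bounded number lie in $V$. Among those in $V$, at most $|V\setminus B|/(c_0h)\le2^J$ satisfy $|(x-h,x)\setminus B|\ge c_0h$. Hence, for large $J$, there are points $x_1<\dots<x_n$ of $X_J\cap V$ with
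$$n\ge(M|B|/2-1)2^J-O(1),\qquad |(x_i-h,x_i)\setminus B|<c_0h .$$

Once $ah\le1$, condition (3) provides $b_i\in B\cap(x_i-h,x_i)$ with $\Psi_{a,b_i}(x_i)\ne0$. For $k<i$ we have $-1/2<x_k-b_i<0$, so $\Psi_{a,b_i}(x_k)=0$. The matrix $(\Psi_{a,b_i}(x_k))$ is thus triangular and invertible, and the dimension in (9) is at least $n$. Since $M$ is arbitrary, this is a contradiction.

2\. The distance from $\Psi_\lambda$ to $\mathcal E(S)$ is an infimum over countably many rational combinations, so it is jointly measurable in $(\lambda,S)$. By the Mecke formula and step 1,
$$\mathbb E\,\#\{\lambda\in S:\Psi_\lambda\in\mathcal E(S\setminus\{\lambda\})\}=\mathbb E\,\mu\{\lambda:\Psi_\lambda\in\mathcal E(S)\}=0 .$$
Almost surely, then, the Hahn–Banach theorem gives for each $\lambda\in S$ a finite signed measure $\nu_\lambda$ that annihilates $\mathcal E(S\setminus\{\lambda\})$ and has $\int\Psi_\lambda\,d\nu_\lambda=1$. In particular $\nu_\lambda(\mathbb T)=0$. Integration by parts shows that $g_\lambda(x)=-a^{1/2}\nu_\lambda([0,x])$ has the required properties. ∎

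### B.2 Part (b)

Choose $\eta>0$ with $C'=C(1-4\eta)>1$. Say that $x$ is *$\eta$-hit at level $j$* if $a(x-b)\in[\eta,1-\eta]$ for some $(a,b)\in S_j$.

A fixed point fails to be $2\eta$-hit at level $j$ with probability $2^{-C'}$, independently over $j$. The probability that it is $2\eta$-hit at fewer than $\delta n$ levels below $n$ is at most
$$\binom n{\lceil\delta n\rceil}2^{-C'(n-j_0-\lceil\delta n\rceil)}.$$
For small $\delta>0$, this bound remains summable after multiplication by $2^n$. Apply it on a grid of $O(2^n)$ points with mesh at most $\eta2^{-n}$. Almost surely, for all large $n$, every $x\in\mathbb T$ is $\eta$-hit at $\delta n$ or more levels below $n$.

Let $g$ be as in the statement and suppose that its distributional derivative $\nu$ is nonzero. Then $\nu^+\ne0$, and $\int\Psi_\lambda\,d\nu=0$ for all but finitely many $\lambda\in S$. By the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2), there is a point $x$ such that $Q(t)=\nu^+([x-t,x+t])$ satisfies
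$$\nu^-([x-t,x+t])=o(Q(t)),\qquad\liminf_{t\downarrow0}Q(t)/t>0 .$$

Fix $k$ with $2^{-k}\le\eta/4$. If $\lambda$ produces an $\eta$-hit of $x$ at level $j$, then $\Psi_\lambda$ is nonnegative and supported within distance $2^{-j}$ of $x$. Within distance $2^{-j-k}$ it is at least $\min_{[\eta/2,1-\eta/2]}\Psi>0$. Therefore $Q(2^{-j-k})=o(Q(2^{-j}))$ along the levels at which $x$ is hit.

At least $\delta n/k$ of these levels below $n$ lie in one residue class modulo $k$. Multiplying over them gives $Q(2^{-n-k})\le K_\epsilon\,\epsilon^{\delta n/k}$ for every $\epsilon\in(0,1)$ and all large $n$. For small $\epsilon$ this contradicts the lower bound on $Q$. ∎

## Appendix C. Proof of Theorem 2

In this appendix $C\ge1$, and the constants are deterministic and independent of $C$. We write $\|\cdot\|_{(m)}$ for the norm of $L^m(\mathbb P)$.

### C.1 Notation

Since $\hat\psi$ is entire and nonzero, it vanishes at $0$ to a finite order $N\ge1$. Hence $\psi=\theta^{(N)}$, where $\theta\in\mathbb C^{N+r}$ is supported in $[0,1]$ and $\vartheta=\int\theta\neq0$. Let $\theta_\lambda$ be the periodisation of $\theta(a(x-b))$, so that
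$$\theta_\lambda^{(N)}=a^{N-1/2}\psi_\lambda. \tag{10}$$

Fix $0<\sigma_0<\sigma<N+r$ and $m\ge2$. Let $\varphi$ be a Daubechies scaling function of regularity greater than $N+r$, supported in $[0,L]$ with $L\ge1$. For a function $e$ on $\mathbb R$, let $e^{[j,k]}$ be the periodisation of $e(2^jx-k)$, with $k$ taken modulo $2^j$.

Every $e\in\mathbb C^\sigma$ supported in $[0,L+1]$ has an expansion
$$e=\sum_{i\ge1}\ \sum_{|l|\le K2^i}d_{il}(e)\,\varphi(2^i\cdot-l),\qquad|d_{il}(e)|\le K2^{-i\sigma}\|e\|_{\mathbb C^\sigma}, \tag{11}$$
with $d_{il}$ linear. To obtain it, write $e=P_1e+\sum_{i\ge2}(P_i-P_{i-1})e$, where $P_i$ are the multiresolution projections, and use $\|e-P_ie\|_\infty\le K2^{-i\sigma}\|e\|_{\mathbb C^\sigma}$.

### C.2 One step of approximation

**Lemma 2.** *For every $\delta>0$ there is an integer $\Delta\ge1$ such that the following holds for all large $C$. For all $j\ge j_0$ and all $k$,*
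$$\varphi^{[j,k]}=\frac1{C\vartheta}\sum_{\lambda\in S_{j+\Delta}}2^{-j-\Delta}a\,\varphi^{[j,k]}(b)\,\theta_\lambda+e_{jk}^{[j,k]}, \tag{12}$$
*where $e_{jk}$ is supported in $[0,L+1]$, depends only on $S_{j+\Delta}$, and satisfies $\big\|\,\|e_{jk}\|_{\mathbb C^\sigma}\big\|_{(m)}\le\delta$.*

*Proof.* On $R=[2^\Delta,2^{\Delta+1})\times[0,L]$ define
$$\Phi(a,b)=\vartheta^{-1}2^{-\Delta}a\,\varphi(b)\,\theta(a(\cdot-b)).$$
Since $\sigma<N+r$, this is a bounded, uniformly continuous map into $\mathbb C^\sigma$. Its integral over $R$ is the average over $a$ of $\varphi*(a\theta(a\,\cdot)/\vartheta)$, which tends to $\varphi$ in $\mathbb C^\sigma$ as $\Delta\to\infty$. Fix $\Delta$ so that the difference has norm at most $\delta/2$.

Lift $S$ periodically to $[a_0,\infty)\times\mathbb R$, and let $\Pi_{jk}$ be its image under $(a,b)\mapsto(2^{-j}a,2^jb-k)$. Put $e_{jk}=\varphi-C^{-1}\sum_{\Pi_{jk}\cap R}\Phi$. Rescaling and periodising gives (12).

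Partition $R$ into finitely many rectangles $R_i$, of width at most $1$ in $b$, on which $\Phi$ oscillates by at most $\delta'$. The number $N_i$ of points of $\Pi_{jk}$ in $R_i$ is Poisson with mean $C|R_i|$, and
$$\Big\|C^{-1}\sum_{\Pi_{jk}\cap R}\Phi-\int_R\Phi\Big\|_{\mathbb C^\sigma}\le\sup_R\|\Phi\|_{\mathbb C^\sigma}\sum_i\Big|\frac{N_i}C-|R_i|\Big|+\delta'\sum_i\Big(\frac{N_i}C+|R_i|\Big).$$
As $C\to\infty$, we have $N_i/C\to|R_i|$ in $L^m(\mathbb P)$, uniformly in $j$ and $k$. It suffices to take $\delta'<\delta/(4|R|)$. ∎

### C.3 Passing the errors to finer levels

Let $\mathcal F_j$ be generated by the marked points at levels below $j+\Delta$. Then $e_{jk}$ is independent of $\mathcal F_j$ and measurable with respect to $\mathcal F_{j+1}$.

Given an array $(u_{jk})_{j\ge j_0}$, define recursively
$$v_{jk}=u_{jk}+\sum_{i=1}^{j-j_0}\ \sum_{(k',l)}d_{il}(e_{j-i,k'})\,v_{j-i,k'}. \tag{13}$$
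The inner sum runs over $0\le k'<2^{j-i}$ and $|l|\le K2^i$ with $2^ik'+l\equiv k\pmod{2^j}$. It has a bounded number of terms, because $l\equiv k\pmod{2^i}$ and $l$ determines $k'$. Put
$$c_\lambda=\frac{2^{-j-\Delta}a}{C\vartheta}\sum_kv_{jk}\,\varphi^{[j,k]}(b),\qquad\lambda\in S_{j+\Delta}, \tag{14}$$
and $c_\lambda=0$ on the first $\Delta$ levels. Note that $\sum_k|\varphi^{[j,k]}|\le K$.

**Lemma 3.** *Let $\delta$ in Lemma 2 be sufficiently small. Let $U_{jk}\ge0$ be $\mathcal F_j$-measurable, with $\|U_{jk}\|_{(m)}\le2^{-j\sigma_0}$. Then there are $\mathcal F_j$-measurable variables $V_{jk}$, with $\|V_{jk}\|_{(m)}\le2\cdot2^{-j\sigma_0}$, such that the following holds almost surely. For every $A<\infty$ and every array with $|u_{jk}|\le AU_{jk}$, we have $|v_{jk}|\le AV_{jk}$ and*
$$\sum_{j,k}u_{jk}\,\varphi^{[j,k]}=\sum_j\sum_{\lambda\in S_{j+\Delta}}c_\lambda\theta_\lambda\quad\text{in }L^1. \tag{15}$$

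*Proof.* Define $V$ by (13), with $U$ in place of $u$ and $|d_{il}|$ in place of $d_{il}$. By induction, $V_{jk}$ is $\mathcal F_j$-measurable and $|v_{jk}|\le AV_{jk}$.

Since $V_{j-i,k'}$ is independent of $e_{j-i,k'}$, the moment bound at the coarser levels gives
$$\|V_{jk}\|_{(m)}\le2^{-j\sigma_0}\Big(1+2K\delta\sum_{i\ge1}2^{-i(\sigma-\sigma_0)}\Big).$$
Here $K$ comes from (11) and does not depend on $\delta$ or $\Delta$. For small $\delta$ the bracket is at most $2$, which proves the moment bound by induction.

It follows that $\sum_{j,k}2^{-j}V_{jk}<\infty$ almost surely. We may therefore multiply (13) by $\varphi^{[j,k]}$, sum, and rearrange with absolute convergence in $L^1$. By (11),
$$\sum_{j,k}v_{jk}\,\varphi^{[j,k]}=\sum_{j,k}u_{jk}\,\varphi^{[j,k]}+\sum_{j,k}v_{jk}\,e_{jk}^{[j,k]}.$$
Together with (12), this is (15). ∎

### C.4 Part (a)

Take $\sigma_0=N+t$, $U_{jk}=2^{-j\sigma_0}$, and $m\ge2$ with $m(t-s)>1$. Then
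$$\mathbb P\big(\max_kV_{jk}>2^{-j(N+s)}\big)\le2^m\,2^{j(1-m(t-s))},$$
so almost surely $\max_kV_{jk}=O(2^{-j(N+s)})$.

Given $g$ and $J\ge j_0$, write $g=F^{(N)}$ with $F\in\mathbb C^{N+t}(\mathbb T)$. The periodic expansion $F=P_JF+\sum_{j>J}(P_j-P_{j-1})F$ has the form $\sum u_{jk}\varphi^{[j,k]}$. Its coefficients vanish for $j<J$ and satisfy $|u_{jk}|\le AU_{jk}$ for some $A$.

Lemma 3 gives $F=\sum c_\lambda\theta_\lambda$, where $c_\lambda=O(a^{-N-s})$ and $c_\lambda=0$ below level $J$. The sequence $\omega_\lambda=a^{N-1/2}c_\lambda$ belongs to $b^s_{\infty,\infty}$. Differentiating $N$ times in the sense of distributions and using (10), we get $T\omega=g$. ∎

### C.5 Part (b)

Take $\sigma_0=N+(\alpha-1)/2$, and put $F=\sum_\lambda a^{-\sigma_0}\xi_\lambda\theta_\lambda$. By (10), $F^{(N)}$ is the expansion with coefficients (4).

For $\lambda$ at level $i$, we have $\theta_\lambda=e^{[i,k']}$ for some $k'$, with $e$ supported in $[0,2]$ and $\|e\|_{\mathbb C^\sigma}\le K$. By (11),
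$$\theta_\lambda=\sum_{j>i}\sum_kh_{jk}(\lambda)\,\varphi^{[j,k]},\qquad|h_{jk}(\lambda)|\le K2^{-(j-i)\sigma}\,\mathbf 1\{\operatorname{dist}(b,k2^{-j})\le K2^{-i}\}.$$
Let $u_{jk}$ be the sum $\sum_\lambda a^{-\sigma_0}\xi_\lambda h_{jk}(\lambda)$ minus its expectation. This variable is $\mathcal F_j$-measurable. All the series converge absolutely in $L^1(\mathbb P\otimes dx)$, so
$$\sum_{j,k}u_{jk}\,\varphi^{[j,k]}=F-\mathbb EF .$$
By rotation invariance, the function $\mathbb EF$ is constant.

Rosenthal's inequality bounds the $L^m(\mathbb P)$ norm of a centred Poisson sum of a function $h$ by $K(\|h\|_2+\|h\|_m)$, the norms being taken under the intensity of the marked process. At level $i$, the support of $h_{jk}$ has $\mu$-measure at most $KC$. Therefore
$$\|u_{jk}\|_{(m)}\le K\sqrt C\sum_{i<j}2^{-i\sigma_0}2^{-(j-i)\sigma}\le A2^{-j\sigma_0},\qquad A=K\sqrt C .$$

Apply Lemma 3 with $U_{jk}=|u_{jk}|/A$, and put $\zeta_\lambda=-a^{\sigma_0}c_\lambda$. For a fixed $\lambda$ at level $j+\Delta$, formula (14) defines an $\mathcal F_j$-measurable variable, and
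$$\|\zeta_\lambda\|_{(m)}\le K2^{\Delta\sigma_0}A/C\le KC^{-1/2}.$$
Since $S_{j+\Delta}$ is independent of $\mathcal F_j$, this gives (7). As $\alpha>1$, the coefficients in (6) are almost surely admissible. Finally, (15) says that $\sum_\lambda a^{-\sigma_0}(\xi_\lambda+\zeta_\lambda)\theta_\lambda$ is constant. Differentiating $N$ times gives (6). ∎

## Appendix D. Proofs of the regularity properties

Constants in almost sure estimates may now depend on $S$, but not on $\omega$ or on the level.

For $\beta>0$, the number of points of $S$ in a cell $[2^j,2^{j+1})\times[k2^{-j},(k+1)2^{-j})$ is almost surely bounded uniformly in $j$ and $k$. Indeed, some cell at level $j$ contains $M$ points with probability $O(2^{j(1-M\beta)})$, which is summable for $M>1/\beta$.

### D.1 Proof of Theorem 3(a)

We use almost diagonal estimates in the manner of Frazier and Jawerth (1990). Fix an integer $n>r$. Choose $\chi\in C_c^\infty(\mathbb R)$ orthogonal to the polynomials of degree less than $n$, with $\langle\chi,\psi\rangle=1$. This is possible because the distribution $\psi^{(n)}$ is nonzero.

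Define $\chi_\lambda$ in the same way as $\psi_\lambda$, and put $G(\lambda,\lambda')=\langle\psi_{\lambda'},\chi_\lambda\rangle$ for $\lambda\in S_j$, $\lambda'\in S_{j'}$. The diagonal entries equal $1$ at large levels. An entry vanishes unless $\operatorname{dist}(b,b')\le K2^{-\min(j,j')}$. With $i=|j-j'|$,
$$|G(\lambda,\lambda')|\le K2^{-i(r+1/2)}\ \ \text{if }j\ge j',\qquad|G(\lambda,\lambda')|\le K2^{-3i/2}\ \ \text{if }j\le j'.$$
The first bound uses the vanishing moments of $\chi$, and the second uses $\int\psi=0$.

Each point at the finer of the two levels interacts with at most $K$ points at the coarser one. Each point at the coarser level interacts with at most $K2^i$ at the finer one. By Schur's test, the block $(j,j')$, acting between the weighted $\ell^p$ spaces that define $b^s_{p,q}$, has norm at most
$$K2^{-i(r-s)}\ \ \text{if }j\ge j',\qquad K2^{-i(1+s)}\ \ \text{if }j\le j'. \tag{16}$$
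This also holds for $s=0$. The same estimates, with a smooth orthonormal wavelet basis in place of $(\chi_\lambda)$, give $\|T\omega\|_{B^s_{p,q}}\le K\|\omega\|_{b^s_{p,q}}$.

For fixed $i$, the expected number of interacting pairs of distinct points at levels $j$ and $j+i$ is $O(2^{j(1-2\beta)})$. Since $\beta>1/2$, almost surely there are only finitely many such pairs for each $i$. Let $G_J$ be the restriction of $G$ to the levels at least $J$. By (16), for large $J$ the operator $I-G_J$ has norm at most $1/2$ on both $b^0_{1,1}$ and $b^s_{p,q}$.

Let $\omega$ be admissible, with $f=T\omega\in B^s_{p,q}$. By Theorem 1(a), the finitely many coefficients below level $J$ are bounded by $K\|f\|_1$. The remaining part $\tilde\omega$ therefore satisfies $\|T\tilde\omega\|_{B^s_{p,q}}\le K\|f\|_{B^s_{p,q}}$.

Put $y=G_J\tilde\omega$, so that $y_\lambda=\langle T\tilde\omega,\chi_\lambda\rangle$. Then $|y_\lambda|\le K2^{j(1/p-1/2)}\operatorname{osc}_n(T\tilde\omega,I)$ for an arc $I$ of length $K2^{-j}$ about $b$. By (5), $\|y\|_{b^s_{p,q}}\le K\|f\|_{B^s_{p,q}}$. The series $\sum_{k\ge0}(I-G_J)^ky$ converges in $b^s_{p,q}$, and it converges to $\tilde\omega$ in $b^0_{1,1}$. Hence $\|\tilde\omega\|_{b^s_{p,q}}\le2\|y\|_{b^s_{p,q}}$. ∎

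### D.2 Proof of Theorems 4(a) and 3(b)

Put $\epsilon_j=j^{-1/2}2^{-j(1/2-\beta)}$. Level $j$ contains a number of order $2^j\epsilon_j^{-2}$ of disjoint rectangles with sides $\epsilon_j2^j$ and $\epsilon_j2^{-j}$. Each contains two points of $S$ with probability of order $2^{-2j\beta}\epsilon_j^4$. These events are independent, and the sum of their probabilities diverges like $\sum_j1/j$. Almost surely, infinitely many levels contain such a pair $\lambda,\lambda'$.

For such a pair, $\psi_{\lambda'}=(\mathcal A\psi)_\lambda$, where $\mathcal A$ is a normalised dilation and translation with parameters within $2\epsilon_j$ of $(1,0)$. On functions supported in a fixed interval, $I-\mathcal A$ is uniformly bounded on $B^s_{p,q}$. Differentiation in the parameters shows that it has norm at most $K\epsilon_j$ from $B^{s+1}_{p,q}$ to $B^s_{p,q}$.

Let $\tilde\psi$ be a mollification of $\psi$ at scale $\epsilon_j$. Then $\|\psi-\tilde\psi\|_{B^s_{p,q}}\le K\epsilon_j^\kappa$ and $\|\tilde\psi\|_{B^{s+1}_{p,q}}\le K\epsilon_j^{\kappa-1}$. Hence $\|\psi-\mathcal A\psi\|_{B^s_{p,q}}\le K\epsilon_j^\kappa$.

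Let $\omega^{(j)}$ have the values $\pm2^{-js'}$ at $\lambda,\lambda'$ and vanish elsewhere. By scaling,
$$\|T\omega^{(j)}\|_{B^s_{p,q}}\le Kj^{-\kappa/2}2^{-j\kappa(1/2-\beta)},\qquad\|\omega^{(j)}\|_{b^{s-\gamma}_{p,q}}\ge2^{-j\gamma}.$$
This proves Theorem 4(a).

For Theorem 3(b), take $0<\kappa<\min\{1,r-s\}$ and $\omega=\sum_nn\,\omega^{(j_n)}$, where the levels $j_n$ increase so fast that $\sum_nn\epsilon_{j_n}^\kappa<\infty$. This sequence is admissible because $s'+1/2>0$. It does not belong to $b^s_{p,q}$, while $T\omega\in B^s_{p,q}$. ∎

### D.3 Proof of Theorem 4(b)

Put $\rho=d+1/p-s\in(0,d+1)$ and $\kappa=\min\{1,\rho\}$. Since $\psi\in B^{d+1/p}_{p,\infty}$, part (a) applies with every exponent smaller than $\kappa$, and gives $\gamma_*\ge\kappa(1/2-\beta)$.

For the upper bound, we recover each coefficient from the change of polynomial across one endpoint of its atom. The atom $\lambda$ has length $\ell_\lambda=1/a$ and knots $b+t_k\ell_\lambda$. Let $t_*=\min_k(t_{k+1}-t_k)$ and $\eta=\beta/48$. A *scale* is a number $w=2^{-i}$ with $i$ an integer.

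**1. Short atoms cover little.** Almost surely, for all small scales $w$ and all $y\in\mathbb T$, the atoms with $\ell_\lambda<\eta w$ cover a part of $[y-w,y+w]$ of measure at most $w/4$.

We use a generating function, as Chalmoukis et al. (2019) do for Carleson measures. For a dyadic arc $V$ of length $w$, let $X_V$ be the sum of $\ell_\lambda/(\eta w)$ over these atoms with $b\in V$. Each term is at most $1$, and $\mathbb EX_V\le Kw^\beta$. The exponential formula gives $\mathbb Ez^{X_V}\le\exp((z-1)\mathbb EX_V)$ for $z\ge1$. Taking $z=w^{-\beta}$, we find $\mathbb P(X_V>3/\beta)\le Kw^3$.

By the Borel–Cantelli lemma, $X_V\le3/\beta$ for all small dyadic arcs. The short atoms that meet $[y-w,y+w]$ start in at most four such arcs. Their total length is therefore at most $12\eta w/\beta=w/4$.

**2. Interference.** Fix $n_0\ge3$ with $2^{-n_0}<t_*/2$. Let $\lambda_0\in S_j$, let $y$ be one of its two endpoints, and put $w_0=2^{-j-n_0}$. Then $y$ is the only knot of $\lambda_0$ within distance $w_0$ of $y$.

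An atom $\lambda\in S\setminus\{\lambda_0\}$ *interferes* at a scale $w\le w_0$ if $\ell_\lambda\ge\eta w$ and $\lambda$ has a knot in $[y-w,y+w]$. Let $n_\lambda(y)$ be the number of scales at which it interferes.

Call $w$ *irregular* if some interfering atom has a knot at a distance in $[w/2,w]$ from $y$, or has two knots in $[y-w,y+w]$. The latter requires $t_*\ell_\lambda/2\le w\le\ell_\lambda/\eta$. Each atom therefore makes at most $K_1$ scales irregular, for a deterministic $K_1$. Define
$$z_\lambda(y)=n_\lambda(y)+(d+1)K_1\mathbf 1\{n_\lambda(y)\ge1\},\qquad Z(y)=\sum_{\lambda\in S\setminus\{\lambda_0\}}z_\lambda(y).$$

**3. One endpoint has little interference.** Fix $\gamma'>1/2-\beta$. We claim that almost surely, for all large $j$, each $\lambda_0\in S_j$ has an endpoint $y$ with $Z(y)\le\gamma'j$. All constants in this step are deterministic.

Let $y,y'$ be the endpoints of $\lambda_0$, and fix $0<\tau<1$. Let $\delta_\lambda(y)$ be the distance from $y$ to the knots of $\lambda$, and put $h_\lambda=\min\{w_0,\ell_\lambda/\eta\}$. The atom interferes exactly at the scales in $[\delta_\lambda(y),h_\lambda]$. Hence
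$$2^{\tau z_\lambda(y)}\le1+R_\lambda(y),\qquad R_\lambda(y)=K\big(h_\lambda/\delta_\lambda(y)\big)^\tau\,\mathbf 1\{\delta_\lambda(y)\le h_\lambda\}.$$
Integrating first in $b$, we obtain
$$\int R_\lambda(y)\,d\mu\le K\int_{a_0}^\infty\min\{2^{-j},a^{-1}\}\,a^{-\beta}\,da\le K2^{-j\beta},$$
and the same bound holds for $y'$.

If $R_\lambda(y)R_\lambda(y')\ne0$, then two distinct knots $x,x'$ of $\lambda$ lie within distance $w_0$ of $y$ and $y'$ respectively. This forces $\ell_\lambda\asymp2^{-j}$. In the coordinates $(\ell_\lambda,b)$, the intensity then has density at most $K2^{j(2-\beta)}$. For each choice of the two knots, the map $(\ell_\lambda,b)\mapsto(x,x')$ has a constant nonzero Jacobian. Therefore
$$\int R_\lambda(y)R_\lambda(y')\,d\mu\le K2^{j(2-\beta)}\Big(\int_0^{w_0}(w_0/x)^\tau\,dx\Big)^2\le K2^{-j\beta}.$$

For a fixed $\lambda_0$, the exponential formula now gives
$$\mathbb E\big[2^{\tau(Z(y)+Z(y'))}-1\big]\le K2^{-j\beta}.$$
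By Markov's inequality and the Mecke formula, the expected number of $\lambda_0\in S_j$ with $\min\{Z(y),Z(y')\}>\gamma'j$ is at most $K2^{j(1-2\beta-2\tau\gamma')}$. For $\tau$ close to $1$ this is summable, and the claim follows.

**4. Choice of a scale.** Fix such an endpoint $y$. Put $D=d$ if $\rho\ge1$, and $D=0$ otherwise. Let $w=2^{-u}w_0$ be the largest regular scale with at most $D$ interfering atoms. It exists because $Z(y)<\infty$.

At this scale each interfering atom has exactly one knot in $[y-w,y+w]$. Call these knots $y_1,\dots,y_k$. Then $k\le D$ and $0<|y-y_i|<w/2$. Put
$$\Gamma=\prod_{i=1}^k\frac w{|y-y_i|}.$$
Each of the $u$ larger scales is irregular or has at least $D+1$ interfering atoms. The atom with knot $y_i$ also interferes at every scale in $[|y-y_i|,w]$. Counting these interferences gives
$$(D+1)u+\log_2\Gamma\le Z(y).$$
If $\rho\ge1$, then $\rho\le D+1$. If $\rho<1$, then $\Gamma=1$. In both cases,
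$$u\le\gamma'j,\qquad2^{\rho u}\,\Gamma\le2^{\kappa\gamma'j}. \tag{17}$$

**5. Recovery of the coefficient.** Let $\omega$ be admissible, $f=T\omega\in B^s_{p,q}$ and $I=[y-w,y+w]$. On each of the arcs $y\pm[w/2,w]$, the finite sum over the atoms with $\ell_\lambda\ge\eta w$ is a polynomial $P_\pm$ of degree at most $d$. By step 1, $f=P_\pm$ on a subset of that arc of measure at least $w/4$.

Compare $P_\pm$ with a best polynomial approximation of $f$ on $I$. The Remez inequality on these subsets gives
$$\sup_I|P_+-P_-|\le Kw^{-1/p}\operatorname{osc}_{d+1}(f,I). \tag{18}$$
With $y_0=y$, the knots between the two arcs give
$$P_+(x)-P_-(x)=\sum_{i=0}^kA_i(x-y_i)^d,\qquad|A_0|\asymp2^{j(d+1/2)}|\omega_{\lambda_0}|.$$
Expanding in powers of $x-y$ shows that
$$\Big|\sum_{i=0}^kA_i(y-y_i)^l\Big|\le Kw^{l-d}\sup_I|P_+-P_-|,\qquad0\le l\le d .$$

Combine these sums using the coefficients of the polynomial $\prod_{i=1}^k(z-(y-y_i))$. It has degree $k\le d$, and its coefficient of $z^l$ is $O(w^{k-l})$. All terms with $i\ge1$ cancel, which leaves
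$$|A_0|\le K\,\Gamma\,w^{-d}\sup_I|P_+-P_-|.$$
By (17) and (18),
$$2^{js'}|\omega_{\lambda_0}|\le K(2^jw)^{-\rho}\,\Gamma\,w^{-s}\operatorname{osc}_{d+1}(f,I)\le K2^{\kappa\gamma'j}\,w^{-s}\operatorname{osc}_{d+1}(f,I).$$

**6. Summation.** Group the points of $S_j$ according to the value of $u$. There are at most $\gamma'j+1$ groups. Within a group the arcs $I$ have the same length, and they have bounded overlap because the cell counts are bounded. By (5), for all large $j$,
$$2^{js'}\|\omega|_{S_j}\|_{\ell^p}\le Kj\,2^{\kappa\gamma'j}\,\|f\|_{B^s_{p,q}}.$$
Theorem 1(a) bounds the finitely many remaining coefficients by $K\|f\|_1$. Thus (8) holds for every $\gamma>\kappa\gamma'$. Letting $\gamma'$ decrease to $1/2-\beta$ along a sequence completes the proof. ∎
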